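# Fletcher's Denominator Is Critical for the Three-Term Conjugate Descent Derivative-Free Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-term conjugate descent (TTCD) method of Yusuf, Manjak and Aphane replaces Fletcher's denominator by a safeguarded one that keeps the search directions bounded. We ask what happens when Fletcher's denominator, divided by a parameter $\tau>0$, is put back. At $\tau=1$, a direction can be arbitrarily long relative to the residual. Nevertheless, the mean squared tangent of the angle between the direction and the negative residual stays below one, for any sequence of residuals. Consequently, for $\tau\le1$ and relaxation in $(0,2)$, the projection method converges on every solvable continuous monotone equation with a closed convex constraint. For every $\tau>1$, it converges to a non-solution of a strongly monotone linear equation in the plane. At $\tau=1$, and for no smaller value, the direction also accelerates in a variant without the projection step. This variant uses no restarts, objective values or problem constants. Suppose the map differs from a symmetric positive definite matrix of condition number $\kappa$ by a map whose Lipschitz constant is at most $1/50$ of the least eigenvalue. If the initial trial step is not too small, the residual then decays like $\exp(-k/(27\sqrt\kappa))$. The same rate holds asymptotically for Lipschitz gradients of convex functions that are $C^2$ near a nondegenerate minimizer.

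**Keywords:** constrained nonlinear monotone equations; derivative-free method; conjugate descent; global convergence; acceleration

**MSC:** 65H10; 65K05; 90C52

## 1. Introduction

This paper concerns the equation

$$P(x)=0,\qquad x\in G, \tag{1}$$

where $G\subseteq\mathbb R^n$ is closed and convex and $P:\mathbb R^n\to\mathbb R^n$ is monotone:

$$(P(x)-P(y))^T(x-y)\ge0\quad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

Many low-storage methods for (1) combine the hyperplane projection of Solodov and Svaiter [1] with a conjugate gradient direction; see, for example, [2,3]. Yusuf, Manjak and Aphane [4] built their TTCD direction from Fletcher's conjugate descent (CD) formula [5]. They replaced its denominator by a safeguarded expression, and their convergence proof rests on the resulting bound for the directions. More recently, Hamiss et al. [6] treated spectral projection methods without Lipschitz continuity. Kimiaei et al. [7] allowed unbounded raw directions by imposing a geometric condition on the direction actually used.

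We ask whether the safeguard of [4] is needed, and what it costs. We restore Fletcher's denominator, divided by $\tau>0$, and find that $\tau=1$ is a threshold in two ways.

- **Convergence.** With relaxation in $(0,2)$, the projection method converges on all solvable continuous monotone problems if and only if $\tau\le1$ (Theorems 1 and 2). No length or angle safeguard is used.
- **Acceleration.** Without the projection step, the direction with $\tau=1$ needs order $\sqrt\kappa$ iterations per digit of accuracy. This holds globally for small Lipschitz perturbations of symmetric positive definite systems (Theorem 3). It holds asymptotically for Lipschitz convex gradients that are $C^1$ near a nondegenerate zero (Theorem 4). Every fixed $\tau<1$ needs order $\kappa$ in the worst case, as does TTCD (Proposition 1).

The convergence result comes from an averaged angle bound. Its closest precedents are the self-correcting properties of BFGS, due to Byrd and Nocedal [8], and of the Dai–Yuan method, due to Dai [9]. At $\tau=1$, the direction is a heavy-ball direction [10] whose momentum is the ratio of two successive directional derivatives. This ratio is familiar from line search analyses [11], and O'Donoghue and Candès [12] restart momentum according to its sign. We have not found it used as the momentum itself.

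The order $\sqrt\kappa$ is optimal even for quadratics [13]. Classical nonlinear conjugate gradient methods do not attain it on general strongly convex functions [14], and the method of Karimi and Vavasis [15] secures acceleration by switching to accelerated gradient steps. Without restarts or a known convexity modulus, Barré et al. [16] obtained order $\kappa^{3/4}$ using the optimal value.

The closest result to Theorem 4 is that of Cavalcanti et al. [17]. They proved a global gradient-descent rate and a local accelerated rate without restarts. Their analysis takes the Lipschitz constant as known. Their local theorem also assumes a Lipschitz Hessian, a spectral separation condition and a condition on the starting point. Theorem 4 needs none of these, and Theorem 3 covers maps that are neither gradients nor differentiable. Larger nonsymmetric parts are treated in [18] by tuning to the spectrum, and in [19] through separate oracles for the two parts.

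Section 2 derives the direction, and Section 3 proves the convergence threshold. Section 4 treats acceleration, Section 5 gives an application, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $P_k=P(x_k)$, and $H_G$ is the projection onto $G$.

## 2. Algorithm and Its Derivation

The direction of [4] is $d_0=-P_0$ and, for $k\ge1$,

$$d_k=-P_k-\frac{P_k^T(P_k+d_{k-1})}{\lambda_k}d_{k-1}+\frac{\|P_k\|^2}{\lambda_k}d_{k-1}=-P_k-\frac{P_k^Td_{k-1}}{\lambda_k}d_{k-1}, \tag{3}$$

where

$$\lambda_k=d_{k-1}^TP_{k-1}+\left(1+\max\left\{0,\frac{-d_{k-1}^TP_{k-1}}{\|d_{k-1}\|^2}\right\}\right)\|d_{k-1}\|^2. \tag{4}$$

Any positive $\lambda_k$ in (3) gives

$$w_k:=-P_k^Td_k\ge\|P_k\|^2. \tag{5}$$

Let $u_k=d_k/\|d_k\|$.

**Remark 1.** By (5), the maximum in (4) is always its second entry, so $\lambda_k=\|d_{k-1}\|^2$. The TTCD direction is therefore $d_k=-(I+u_{k-1}u_{k-1}^T)P_k$. It satisfies $\|d_k\|\le2\|P_k\|$ and does not depend on the length of $d_{k-1}$.

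Fletcher's denominator is $-d_{k-1}^TP_{k-1}=w_{k-1}$, which is positive by (5). Taking $\lambda_k=w_{k-1}/\tau$ in (3) gives

$$d_0=-P_0,\qquad d_k=-P_k+\tau r_kd_{k-1},\qquad r_k=\frac{P_k^Td_{k-1}}{P_{k-1}^Td_{k-1}}. \tag{6}$$

With $a_k=\|d_k\|^2/w_k$, this reads

$$d_k=-\left(I+\tau a_{k-1}u_{k-1}u_{k-1}^T\right)P_k. \tag{7}$$

The other steps are those of [4].

**Algorithm 1 (TTCD with Fletcher's denominator).**

**Input.** $x_0\in G$, $\tau,\mu,q>0$, $\rho\in(0,1)$, $\theta\in(0,2)$, $\varepsilon\ge0$. Set $k=0$.

**Step 1.** Stop if $\|P_k\|\le\varepsilon$.

**Step 2.** Compute $d_k$ by (6).

**Step 3.** Let $v_k$ be the first of $\mu,\mu\rho,\mu\rho^2,\dots$ such that

$$-P(x_k+v_kd_k)^Td_k\ge qv_k\|d_k\|^2. \tag{8}$$

**Step 4.** Put $\Gamma_k=x_k+v_kd_k$. Stop if $\Gamma_k\in G$ and $\|P(\Gamma_k)\|\le\varepsilon$. Otherwise set

$$x_{k+1}=H_G[x_k-\theta\zeta_kP(\Gamma_k)],\qquad \zeta_k=\frac{P(\Gamma_k)^T(x_k-\Gamma_k)}{\|P(\Gamma_k)\|^2}.$$

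**Step 5.** Increase $k$ by one and return to Step 1.

A positive tolerance only truncates the run. Unless a tolerance is mentioned, we therefore take $\varepsilon=0$ and assume that no $P_k$ vanishes.

## 3. Theoretical Results

We use the following conditions.

**Condition 1.** $G$ is closed and convex, $P$ is continuous and monotone on $\mathbb R^n$, and (1) has a solution $x^*$.

**Condition 2.** $P$ is $L$-Lipschitz continuous.

Let $\phi_k\in[0,\pi/2)$ be the angle between $d_k$ and $-P_k$. Let $\psi_k\in[0,\pi/2]$ be the angle between the lines spanned by $d_{k-1}$ and $P_k$. The first lemma uses no property of $P$ or of the line search.

**Lemma 1.** *Let $P_0,P_1,\dots$ be arbitrary nonzero vectors, and define $d_k$ by (6). Then $a_0=1$, $a_k\ge1$ and $\|d_k\|\le a_k\|P_k\|$. For $k\ge1$, with $\alpha=\tau a_{k-1}$,*

$$a_k=1+\alpha-\frac{\alpha\sin^2\psi_k}{1+\alpha\cos^2\psi_k},\qquad a_k+\tan^2\phi_k\le1+\tau a_{k-1}. \tag{9}$$

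*If $\tau\le1$, then $a_k\le k+1$ and, for every $N\ge1$,*

$$\sum_{k<N}\tan^2\phi_k\le N-1,\qquad \sum_{k<N}\cos^2\phi_k\ge\frac N2,\qquad \sum_{k<N}\cos^4\phi_k\ge\frac N4. \tag{10}$$

**Proof.** The first claims follow from $\|P_k\|^2\le w_k\le\|P_k\|\|d_k\|$. Write $c=\cos\psi_k$ and $s=\sin\psi_k$. By (7),

$$w_k=(1+\alpha c^2)\|P_k\|^2,\qquad \|d_k\|^2=(1+2\alpha c^2+\alpha^2c^2)\|P_k\|^2.$$

Their quotient gives the identity in (9). Moreover,

$$\tan^2\phi_k=\frac{\|d_k\|^2\|P_k\|^2}{w_k^2}-1=\frac{\alpha c^2}{1+\alpha c^2}\cdot\frac{\alpha s^2}{1+\alpha c^2}\le\frac{\alpha s^2}{1+\alpha c^2},$$

which gives the inequality in (9).

For $\tau\le1$, that inequality yields $a_k\le k+1$. Summing it and using $\phi_0=0$ yields the first bound in (10). The mean of $\sec^2\phi_k$ is thus at most $2$. Jensen's inequality for $t^{-1}$ and $t^{-2}$ gives the other two bounds. $\square$

**Remark 2.** The bound $a_k\le k+1$ is attained. In one dimension with $\tau=1$, we have $d_k=-(k+1)P_k$. Hence no estimate $\|d_k\|\le C\|P_k\|$ is available.

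**Lemma 2.** *Let Condition 1 hold, let $\tau>0$, and put $s_k=v_k\|d_k\|$. Then Algorithm 1 is well defined, and:*

*i. $0<qs_k\le-P(\Gamma_k)^Tu_k\le\|P_k\|\cos\phi_k$.*

*ii. Either $s_k\ge\mu\|P_k\|$, or*

$$\|P_k\|\cos\phi_k<qs_k/\rho+\|P(x_k+s_ku_k/\rho)-P_k\|.$$

*iii. For every solution $x^*$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\theta(2-\theta)\frac{q^2s_k^4}{\|P(\Gamma_k)\|^2}. \tag{11}$$

**Proof.** Since $w_k>0$ and $P$ is continuous, all small steps satisfy (8). Part i follows from (8) and (2), and it shows that $P(\Gamma_k)\ne0$.

If $v_k=\mu$, then $s_k\ge\mu\|P_k\|$ by (5). Otherwise $v_k/\rho$ violates (8), which gives the second alternative in ii.

Part iii is the argument of [1]. Monotonicity gives $P(\Gamma_k)^T(x_k-x^*)\ge\zeta_k\|P(\Gamma_k)\|^2$. Since $H_G$ is nonexpansive, the squared distance to $x^*$ decreases by at least $\theta(2-\theta)\zeta_k^2\|P(\Gamma_k)\|^2$. Finally, $\zeta_k\|P(\Gamma_k)\|^2\ge qs_k^2$ by (8). $\square$

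**Theorem 1.** *Let Condition 1 hold and let $0<\tau\le1$. Then the iterates of Algorithm 1 converge to a solution of (1). If Condition 2 also holds, then*

$$\min_{k<N}\|P_k\|\le\frac{2(L+q)\|x_0-x^*\|}{q^2\bar v^{\,2}\sqrt{\theta(2-\theta)N}},\qquad \bar v=\min\left\{\mu,\frac{\rho}{L+q}\right\}. \tag{12}$$

**Proof.** By (11), $\{x_k\}$ is bounded, and hence so is $\{P_k\}$. By Lemma 2(i), $\{s_k\}$ is bounded, and hence so is $\{P(\Gamma_k)\}$. Summing (11) now shows that $s_k\to0$.

By (10), $\cos\phi_k\ge1/2$ for infinitely many $k$. Along these indices, Lemma 2(ii) and the uniform continuity of $P$ on bounded sets give $P_k\to0$. Some cluster point $\bar x\in G$ therefore solves (1). Applying (11) with $x^*=\bar x$ gives $x_k\to\bar x$.

Under Condition 2, Lemma 2 gives

$$s_k\ge\bar v\|P_k\|\cos\phi_k,\qquad \|P(\Gamma_k)\|\le(1+L/q)\|P_k\|.$$

Substituting in (11) and summing, we obtain

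$$\frac{\theta(2-\theta)q^4\bar v^{\,4}}{(L+q)^2}\sum_{k<N}\|P_k\|^2\cos^4\phi_k\le\|x_0-x^*\|^2.$$

The last bound in (10) gives (12). $\square$

**Remark 3.** Long directions need not cost extra evaluations. By (2), every trial step above $1/(qa_k)$ violates (8), so it can be skipped without evaluating $P$. Under Condition 2, every step up to $1/((L+q)a_k)$ satisfies (8). Hence at most $2+\log_{1/\rho}(1+L/q)$ trial points per iteration need to be evaluated.

The next theorem shows that Fletcher's denominator cannot be reduced by any constant factor.

**Theorem 2.** *Let $\tau>1$, and fix any admissible $\mu,q,\rho,\theta$. Take $G=\mathbb R^2=\mathbb C$ and the strongly monotone linear map $P(x)=\ell e^{i\pi/4}x$. If $\ell>0$ is small enough, then from every $x_0\ne0$ the iterates of Algorithm 1 converge to a point $\bar x\ne0$. Moreover, $\inf_k\|P(\Gamma_k)\|>0$.*

**Proof.** Put $\xi=4\theta\ell/q$. Choose $\ell$ so small that

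$$\frac\ell q\le\frac1{10},\qquad \xi\le\frac12,\qquad \sum_{j\ge1}\tau^{-j}\left((1+2\xi j)^2-1\right)\le\frac12. \tag{13}$$

*Motion of the residual.* By Lemma 2(i), $P(\Gamma_k)=(1+\eta_k)P_k$ with $|\eta_k|\le1/10$, and

$$0<\zeta_k\le\frac{\cos^2\phi_k}{q|1+\eta_k|^2}.$$

By linearity, $P_{k+1}=(1-z_k)P_k$, where $z_k=\theta\zeta_k\ell e^{i\pi/4}(1+\eta_k)$. Thus

$$|z_k|\le\frac\xi2\cos^2\phi_k\le\frac14,\qquad \frac\pi6\le\arg z_k\le\frac\pi3.$$

In particular, $0<|1-z_k|\le1$. The residual turns clockwise through $\delta_k=-\arg(1-z_k)$. Since $\sin\delta_k=\operatorname{Im}z_k/|1-z_k|$ and $\delta_k\le\arcsin|z_k|$, we have

$$\tfrac12|z_k|\le\delta_k\le\xi\cos^2\phi_k. \tag{14}$$

*Motion of the direction.* We show by induction that $d_k$ lies at the counterclockwise angle $\phi_k$ from $-P_k$. This holds for $k=0$. Assume it for $k$. By (14), $\phi_k+\delta_k<\pi/2$, so $\psi_{k+1}=\phi_k+\delta_k$. By (7), $d_{k+1}$ lies between $-P_{k+1}$ and $d_k$. Its angle $\chi_{k+1}$ with $d_k$ satisfies

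$$\tan\chi_{k+1}=\frac{\tan\psi_{k+1}}{1+\tau a_k},\qquad \phi_{k+1}=\phi_k+\delta_k-\chi_{k+1}\in[0,\psi_{k+1}]. \tag{15}$$

This completes the induction.

By (14), $\cos\psi_{k+1}\ge\cos\phi_k(1-\xi\cos\phi_k)$, so $\sec\psi_{k+1}\le\sec\phi_k+2\xi$. Together with $\phi_k\le\psi_k$, this gives

$$\sec\psi_k\le1+2\xi k.$$

*The direction freezes.* The identity in (9) gives $a_k\ge\tau a_{k-1}-\tan^2\psi_k$. By (13), it follows that $a_k\ge\tau^k/2$. Then (15) gives $\chi_k\le2\tau^{-k}(1+2\xi k)$, which is summable. Summing the second relation in (15),

$$\sum_{k<N}\delta_k=\phi_N+\sum_{k=1}^N\chi_k\le\frac\pi2+\sum_{k\ge1}\chi_k<\infty.$$

By (14), $\sum|z_k|<\infty$. Hence $x_k=x_0\prod_{j<k}(1-z_j)$ has a nonzero limit. The last claim follows from $\|P(\Gamma_k)\|\ge0.9\|P_k\|$. $\square$

## 4. Results for Nearly Symmetric Equations

We now take $\tau=1$ and accept the trial point as the next iterate. The line search is (8) with $q=0$. A secant test keeps the initial trial step on the right scale.

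**Algorithm 2 (the same direction without projection).**

**Input.** $x_0\in\mathbb R^n$, $\mu>0$, $\rho\in[3/4,1)$, $\varepsilon\ge0$. Set $\mu_{-1}=\mu$ and $k=0$.

**Step 1.** Stop if $\|P_k\|\le\varepsilon$.

**Step 2.** Compute $d_k$ by (6) with $\tau=1$.

**Step 3.** Let $\mu_k$ be the first of $\mu_{k-1},\mu_{k-1}/2,\dots$ for which $y_k=P(x_k+\mu_kd_k)-P_k$ satisfies

$$5\|y_k\|^2\le y_k^Td_k. \tag{16}$$

**Step 4.** Let $v_k$ be the first of $\mu_k,\mu_k\rho,\dots$ with $P(x_k+v_kd_k)^Td_k\le0$. Set $x_{k+1}=x_k+v_kd_k$.

**Step 5.** Increase $k$ by one and return to Step 1.

This algorithm is not meant for all monotone maps. For a pure rotation, (16) never holds.

**Condition 3.** $P(x)=Ax+R(x)$, where $A$ is symmetric with spectrum in $[m,L]$, $m>0$, and $R$ is $(m/50)$-Lipschitz continuous.

The map $R$ need not be monotone, differentiable or a gradient. The algorithm does not use $A$, $R$, $m$ or $L$. For the analysis, define

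$$E_k=\|P_k\|^2+\mu_kP_k^TAd_k+\mu_kd_k^TAd_k,\qquad \Phi_k=\frac{\mu_kE_k^2}{w_k}.$$

The form $E_k$ is the modified energy that the symplectic Euler method conserves on linear problems [20]. It need not decrease here, but $\Phi_k$ does.

**Lemma 3.** *Let $A$ be symmetric with $A\succeq mI$ and $m>0$. In a run of Algorithm 2, suppose that $x\mapsto P(x)-Ax$ is $(m/50)$-Lipschitz on the segment from $x_k$ to $x_k+\mu d_k$. Put $\nu=\mu_km$. Then:*

*i. $\Phi_k\ge\mu_k\sqrt\nu\,\|P_k\|^2$.*

*ii. $\Phi_{k+1}\le e^{-\sqrt\nu/4}\,\Phi_k$.*

*iii. If $v_k<\mu_k$, then $\Phi_{k+1}\le e^{-1/6}\Phi_k$, and Step 4 rejects at most $1+\log_{1/\rho}(k+1)$ trial steps.*

**Proof.** Write $B=\mu_kA$, $d=d_k$, $w=w_k$, $r=r_{k+1}$ and $K=d^TBd$. For $0<\sigma\le1$,

$$P(x_k+\sigma\mu_kd)=P_k+\sigma(Bd+\eta(\sigma)),\qquad \|\eta(\sigma)\|\le\frac{\nu\|d\|}{50}.$$

Since $B\succeq\nu I$,

$$\|\eta(\sigma)\|\le\frac{\|Bd\|}{50},\qquad \|\eta(\sigma)\|\le\frac{\sqrt{\nu K}}{50},\qquad |\eta(\sigma)^Td|\le\frac K{50}. \tag{17}$$

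Thus (16) gives $5(49/50)^2\|Bd\|^2\le(51/50)K$. Using also $\nu K\le\|Bd\|^2$ and $K\le\|d\|\|Bd\|$, we obtain

$$\|Bd\|^2\le\frac K4,\qquad \nu\le\frac14,\qquad K\le\frac{\|d\|^2}{4}. \tag{18}$$

Consequently,

$$E_k\ge\tfrac34(\|P_k\|^2+K)\ge\tfrac32\|P_k\|\sqrt K\ge\tfrac32\sqrt\nu\,w.$$

Multiplying this by $E_k\ge\frac34\|P_k\|^2$ proves i.

*Identities for one step.* From now on, let $\sigma=v_k/\mu_k$, and put

$$g=\frac{\|P_{k+1}\|^2}{K},\qquad S=\frac{P_{k+1}^TBd}{K}.$$

By (18), $|S|\le\sqrt g/2\le(g+1)/4$. Since $P_{k+1}^Td=-rw$ and $d_{k+1}=-P_{k+1}+rd$,

$$(1-r)w=\sigma(1+\delta)K\ \text{ with }|\delta|\le\tfrac1{50},\qquad w_{k+1}=gK+r^2w. \tag{19}$$

Step 4 gives $r\ge0$, and (19) gives $r<1$.

Let $E_+$ be the expression for $E_{k+1}$ with $\mu_k$ in place of $\mu_{k+1}$. Then

$$E_+=\|P_{k+1}\|^2+d_{k+1}^TB(P_{k+1}+d_{k+1})=K(g-rS+r^2)\ge\tfrac{15}{16}gK.$$

If $\mu_{k+1}\ne\mu_k$, then $\mu_{k+1}\le\mu_k/2$. Also, $E_{k+1}$ is a convex combination of $E_+$ and $gK$, so $0<E_{k+1}\le\frac{16}{15}E_+$. In either case,

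$$\mu_{k+1}E_{k+1}^2\le\mu_kE_+^2. \tag{20}$$

Define $T$ by

$$KT=\left\|P_{k+1}+(\tfrac12-\sigma)Bd\right\|^2+K-\tfrac14\|Bd\|^2.$$

Expanding gives $T=g+1+(1-2\sigma)S-\sigma(1-\sigma)\|Bd\|^2/K$. With $t=|1-2\sigma|$, it follows that

$$T\ge(g+1)\left(1-\frac t4-\frac{1-t^2}{16}\right)\ge\frac34(g+1). \tag{21}$$

On the other hand,

$$E_k=\|P_k+\tfrac12Bd\|^2+K-\tfrac14\|Bd\|^2\ge\tfrac{15}{16}K,$$

and $P_{k+1}+(\frac12-\sigma)Bd=P_k+\frac12Bd+\sigma\eta(\sigma)$. The triangle inequality and (17) give

$$\sqrt{KT}\le\sqrt{E_k}+\|\eta(\sigma)\|\le\left(1+\frac{\sqrt\nu}{48}\right)\sqrt{E_k}.$$

Put $X=E_+/(KT)>0$. Combining the last bound with (20),

$$\frac{\Phi_{k+1}}{\Phi_k}\le e^{\sqrt\nu/12}\,\frac{X^2w}{w_{k+1}}. \tag{22}$$

*Case 1: $\sigma=1$.* Here $T=g+1-S\le\frac54(g+1)$. Since $g-rS+r^2=rT+(1-r)(g-r)$, we have

$$X=r+(1-r)Y,\qquad Y=\frac{g-r}{T}.$$

Thus $X^2=r^2+(1-r)F$, where

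$$F=Y(r+X)=2rY+(1-r)Y^2.$$

By (19),

$$X^2w=w_{k+1}-K\left(g-(1+\delta)F\right). \tag{23}$$

We claim that

$$g-(1+\delta)F\ge\tfrac13(g+r^2). \tag{24}$$

If $g\le r$, then $T\le5/2$ and $-F\ge\frac25r(r-g)\ge0$. Hence

$$-(1+\delta)F\ge\tfrac13r(r-g)\ge\tfrac13(r^2-g),$$

and (24) follows.

If $g>r$, put $p=(g-r)/(g+1)\in(0,1)$, so that $g=(r+p)/(1-p)$. By (21), $0<Y\le4p/3$, and so

$$(1+\delta)F\le\tfrac{11}4rp+2(1-r)p^2.$$

Since $r^2\le r$, it suffices to show that

$$\frac{11}4rp+2(1-r)p^2+\frac r3\le\frac23\cdot\frac{r+p}{1-p}.$$

For fixed $p$, both sides are affine in $r$. At $r=0$, the inequality is $2p(1-p)\le2/3$, which is true. At $r=1$, it is $\frac{11}4p^2-\frac74p+\frac13\ge0$, which is true because the discriminant is negative. This proves (24).

Finally, $rw\le\|P_{k+1}\|\|d\|\le K\sqrt{g/\nu}$. By (18) and (19),

$$\sqrt\nu\,w_{k+1}\le K\left(\tfrac12g+r\sqrt g\right)\le K(g+r^2).$$

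Now (23) and (24) give $X^2w/w_{k+1}\le1-\sqrt\nu/3$, and ii follows from (22).

*Case 2: $\sigma<1$.* The step $v_k/\rho\le\mu_k$ was rejected, so (17) gives

$$w<\frac{51}{50}\cdot\frac\sigma\rho\,K\le\frac{51}{50}K. \tag{25}$$

By (19), $1-r>\frac{49}{51}\rho>0.7$, and hence $1-r^2>0.9$. Put $h=g+r^2$. Then

$$E_+\le\tfrac54hK,\qquad (g+1)^2=(h+1-r^2)^2\ge3.6\,h.$$

Together with (21), these give $X^2\le\frac{25}{9}h/3.6$. By (19) and (25), $w_{k+1}/w\ge\frac{50}{51}h$. Therefore $X^2w/w_{k+1}\le4/5$, and (22) gives

$$\Phi_{k+1}\le\tfrac45e^{1/24}\Phi_k\le e^{-1/6}\Phi_k.$$

This implies ii, because $\sqrt\nu/4\le1/8$.

If $\sigma=\rho^j$, then (25), (18) and Lemma 1 give $\rho^{j-1}>1/a_k\ge1/(k+1)$. This completes the proof of iii. $\square$

In the next two theorems, $\underline\mu=\min\{\mu,1/(11L)\}$.

**Theorem 3.** *Let Condition 3 hold, and put $C=\mu\,\underline\mu^{-3/2}m^{-1/2}$. From every $x_0$, Algorithm 2 is well defined and*

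$$\|P_k\|^2\le C\exp\left(-\frac{k\sqrt{\underline\mu m}}{4}\right)\|P_0\|^2. \tag{26}$$

*In particular, if $\mu\ge1/(11L)$ and $\kappa=L/m$, then*

$$\|P_k\|\le\sqrt C\,e^{-k/(27\sqrt\kappa)}\|P_0\|.$$

*For $0<\varepsilon<\|P_0\|$, put $\Lambda=\ln(C\|P_0\|^2/\varepsilon^2)$. The algorithm stops after $N\le\lceil4\Lambda/\sqrt{\underline\mu m}\rceil$ iterations, and it evaluates $P$ at most*

$$1+N+\log_2(\mu/\underline\mu)+(6\Lambda+1)\left(1+\log_{1/\rho}N\right)$$

*times.*

**Proof.** The estimates (17) hold for every trial value $\mu'$ in Step 3. They show that (16) holds whenever $5(51/50)^2\mu'L\le49/50$, and in particular whenever $\mu'\le2/(11L)$. Hence $\mu_k\ge\underline\mu$, and there are at most $\log_2(\mu/\underline\mu)$ halvings in the whole run. Step 4 terminates because $w_k>0$ and $P$ is continuous.

Since $d_0=-P_0$, we have $E_0=w_0=\|P_0\|^2$, and so $\Phi_0\le\mu\|P_0\|^2$. Parts i and ii of Lemma 3 give (26) and the bound on $N$.

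Since $\|P_{N-1}\|>\varepsilon$, part i gives $\Phi_{N-1}>e^{-\Lambda}\Phi_0$. By part iii, at most $6\Lambda+1$ iterations backtrack in Step 4. The first trial of Step 4 reuses the evaluation from Step 3, and the accepted trial supplies $P_{k+1}$. The evaluation count follows. $\square$

**Remark 4.** Under Condition 3, $P$ is strongly monotone with modulus $49m/50$, so it has a unique zero. If that zero lies in $G$, then $\|P(H_G[x_k])\|\le2\kappa\|P_k\|$. A single final projection therefore solves (1) at the same rate.

**Theorem 4.** *Let $P=\nabla f$, where $f$ is convex and $P$ is $L$-Lipschitz. Suppose that $f$ is $C^2$ near a minimizer $x^*$, and that $\nabla^2f(x^*)$ has least eigenvalue $m>0$. From every $x_0$, Algorithm 2 is well defined, $f(x_k)$ decreases, $x_k\to x^*$, and*

$$\limsup_{k\to\infty}\|P_k\|^{1/k}\le\exp\left(-\frac{\sqrt{\underline\mu m}}{8}\right). \tag{27}$$

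*If $\|P(x)\|^2\ge2m_0(f(x)-f(x^*))$ on the level set $\{f\le f(x_0)\}$, then also*

$$f(x_k)-f(x^*)\le e^{-\underline\mu m_0k/2}\left(f(x_0)-f(x^*)\right)\quad\text{for all }k. \tag{28}$$

**Proof.** An $L$-Lipschitz convex gradient satisfies $\|P(x)-P(y)\|^2\le L(P(x)-P(y))^T(x-y)$ [21] (Theorem 2.1.5). Thus (16) holds for trial values up to $1/(5L)$, and $\mu_k\ge\underline\mu$.

Let $h(v)=f(x_k+vd_k)$. Then $h'\le0$ on $[0,v_k]$, and $h'(v)\le-w_k+Lv\|d_k\|^2$. If $v_k<\mu_k$, then $h'(v_k/\rho)>0$, so $v_k>\rho w_k/(L\|d_k\|^2)$. Integrating $h'$ gives

$$f(x_k)-f(x_{k+1})\ge\frac{w_k}2\min\left\{v_k,\frac{w_k}{L\|d_k\|^2}\right\}\ge\frac{\underline\mu}2\|P_k\|^2\cos^2\phi_k.$$

The second bound in (10) now yields (28).

The minimizer is unique, so the level set is compact. The function $f$ is strongly convex near $x^*$, and $P\ne0$ away from $x^*$. Hence some $m_0>0$ always exists. By (28), $x_k\to x^*$ and $\|P_k\|$ decays geometrically. Lemma 1 then gives $\|d_k\|\le(k+1)\|P_k\|\to0$.

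Take $A=\nabla^2f(x^*)$. For large $k$, the segment in Lemma 3 lies in a ball on which $\|\nabla^2f-A\|\le m/50$. Parts i and ii of that lemma give (27). $\square$

The acceleration is lost below the critical value.

**Proposition 1.** *Let $P(x)=\operatorname{diag}(m,L)x$, $G=\mathbb R^2$ and $x_0=(1,0)^T$. Use either (6) with $\tau<1$ and $\bar a=1/(1-\tau)$, or the TTCD direction (3)–(4) with $\bar a=2$. If $2\bar a\mu m<1$, then the steps of either Algorithm 1 or Algorithm 2 give*

$$\|P_k\|\ge(1-2\bar a\mu m)^k\|P_0\|.$$

*Thus, for fixed $\tau$, $\mu$ and $L$, the iterates need $\Omega(\kappa\ln(\|P_0\|/\varepsilon))$ steps to reach residual $\varepsilon$ as $\kappa=L/m\to\infty$.*

**Proof.** All vectors stay on the first axis. By Lemma 1 or Remark 1, $\|d_k\|\le\bar a\|P_k\|$. The displacement is $\theta v_kd_k$ in Algorithm 1 and $v_kd_k$ in Algorithm 2. Its length is at most $2\mu\bar a\|P_k\|$, and $P$ acts on this axis as multiplication by $m$. $\square$

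## 5. Signal Reconstruction

The application in [4] is the minimization of $\frac12\|Vx-y\|^2+\omega\|x\|_1$ with $\omega>0$. For $\varsigma>0$, consider the smoothed objective

$$f(x)=\frac12\|Vx-y\|^2+\omega\sum_{i=1}^n\sqrt{x_i^2+\varsigma^2}.$$

It is coercive, and its Hessian

$$V^TV+\omega\operatorname{diag}\left(\frac{\varsigma^2}{(x_i^2+\varsigma^2)^{3/2}}\right)$$

is positive definite, with norm at most $L=\|V\|^2+\omega/\varsigma$. Theorem 4 therefore applies to $P=\nabla f$ for every $V$.

If $\mu\ge1/(11L)$, the asymptotic convergence factor is at most $\exp(-\sqrt{m/L}/27)$. Here $m$ is the least eigenvalue of the Hessian at the recovered signal. When $V$ has a nontrivial kernel, $f$ is not globally strongly convex, and $m$ depends on the unknown solution. Algorithm 2 attains this rate without estimating $m$.

## 6. Conclusions

The TTCD safeguard is unnecessary for convergence. Fletcher's denominator controls the angles on average, and any smaller constant multiple of it fails on a linear equation in the plane. It is also the only choice in the convergent range that accelerates Algorithm 2, since every $\tau<1$ bounds the directions by a fixed multiple of the residual.

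Acceleration has been proved only for the variant without projection: globally under Condition 3, and asymptotically under the assumptions of Theorem 4. We make no such claim for Algorithm 1. The constants have not been optimized, and no numerical experiments are reported.
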